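# Separate model selection and incidental parameters for Poisson processes with covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent Poisson processes whose intensities lie in, or near, a family with a compact parameter set. The parameter depends on a covariate, and we estimate one of its coordinates while the others vary arbitrarily. Suppose that this coordinate is determined by finitely many moments of the intensity and is a simple root of polynomial equations in these moments. We then prove an oracle inequality whose approximation and variance terms involve this coordinate only. It applies to every identifiable parameter of a linear differential system with rational coefficients, on compact sets that avoid an algebraic hypersurface. For nonlinear rational systems it holds up to a power of $\log n$. For rational families of finite rank, bounded away from zero and indexed by a rectangle, our condition is necessary and sufficient, even for estimating a constant coordinate at the parametric rate. The hypersurface cannot be dispensed with. For a sum of $p$ exponentials on $[0,1]$, with decay rates in disjoint intervals and amplitudes in a common interval, the minimax quadratic risk is $O(1/n)$ for a shared decay rate but $n^{-1/(2p-1)+o(1)}$ for a shared amplitude.

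## 1. Introduction

Let $N_1,\dots,N_n$ be independent Poisson processes on a measure space $(\mathbb T,\mu)$. The process $N_i$ comes with a deterministic covariate $x_i\in\mathbb X$ and has an integrable intensity $s(\cdot,x_i)$. We are given a family of intensities $\{s_\theta,\ \theta\in\Theta\}$, where $\Theta\subset\mathbb R^k$ is compact and $\Lambda(\theta)=\int s_\theta\,d\mu$ is bounded. We regard $s$ as equal or close to
$$s_u(t,x)=s_{u(x)}(t)$$
for an unknown map $u=(u_1,\dots,u_k):\mathbb X\to\Theta$. In reliability, one coordinate may describe how often a system fails and another how it ages. Our aim is to estimate $u_1$, with the loss given by $\|v\|_{\mathtt x}^2=n^{-1}\sum_i v(x_i)^2$.

This model was studied by Sart (2015). His Theorem 5.1 bounds the Hellinger risk of an estimator of $s$ by a sum of $k$ model selection terms, one for each $u_j$. He interprets it as the bound that would result from selecting a model for each coordinate separately. The sum, however, is governed by the worst coordinate. It says nothing about a smooth $u_1$ when $u_2$ changes arbitrarily from one process to the next.

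We ask whether the coordinates can actually be separated. Given models $V$ with dimensions $D_V$ and weights $\Delta(V)$, is there an estimator such that
$$C\,\mathbb E\|\hat u_1-u_1\|_{\mathtt x}^2\le\inf_V\Big\{d_{\mathtt x}^2(u_1,V)+\frac{D_V+\Delta(V)}n\Big\}\tag{1}$$
whenever $s=s_u$, for **every** map $u:\mathbb X\to\Theta$? Each process has a bounded expected number of points, so $u_2,\dots,u_k$ cannot in general be estimated consistently. When $u_1$ is constant, the question is the incidental parameter problem of Neyman and Scott (1948).

We show that the answer depends on the algebraic structure of the family. Inequality (1) holds if $\theta_1$ is determined by finitely many moments of $s_\theta$ and is a simple root of polynomial equations in them (Theorem 2.1). Three results describe the scope of this condition.

- Suppose that $s_\theta$ is the output of a rational differential system in which $\theta_1$ is identifiable, and that $\Theta$ avoids a certain algebraic hypersurface. Then (1) holds if the system is linear. Otherwise it holds with a power of $\log n$ in the variance term (Theorem 3.1).
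- Suppose that the $s_\theta$ are bounded away from zero, have rational coordinates in a finite-dimensional space of bounded functions, and are indexed by a rectangle. Then our condition, inequality (1), and the existence of an estimator with risk $O(1/n)$ for a constant $u_1$ are equivalent (Theorem 4.1).
- Consider sums of $p$ exponentials on $[0,1]$, with decay rates in disjoint intervals and amplitudes in a common interval. Then (1) holds for each decay rate, whereas a constant amplitude has minimax risk $n^{-1/(2p-1)+o(1)}$ (Theorem 5.1). This happens although the family is identifiable and has a nonsingular Fisher information.

Oracle inequalities for Poisson processes and related regression problems may be found in Birgé (2007), Baraud (2011), Chen (2022) and Yara and Terada (2026). Like that of Sart (2015), they bound a distance between whole intensities or laws.

For a constant parameter, incidental parameters are classically removed by conditioning on a sufficient statistic (Andersen, 1970; Hausman, Hall and Griliches, 1984). Bonhomme (2012) gave a general operator approach to moment restrictions that are free of them. Chamberlain (2010) showed that, in binary panels with two periods, the parametric rate is special to the logistic model. Higher-order orthogonal equations (Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2024) apply to many smooth models, but require estimators of the nuisance parameters that converge at a polynomial rate. We know of no earlier version of the three results above.

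Our proofs borrow several ideas. The estimator is built from tests on nets, as in Birgé (2006), with a criterion of the type used by Baraud and Birgé (2018). The link between unbiased estimating equations and entire functions appears in Stefanski (1989) for Gaussian measurement errors. Identification through Taylor coefficients and polynomial relations comes from control theory (Pohjanpalo, 1978; Ljung and Glad, 1994). For the recovery of a linear differential equation from moments, see Batenkov (2009). Our lower bounds start from the convex hulls of Le Cam (1973). They then use analytic continuation to constrain the expectation of a statistic through parameter values outside $\Theta$.

Section 2 contains the model selection theorem. Sections 3, 4 and 5 treat differential systems, families of finite rank and sums of exponentials. The proofs are gathered in Section 6.

We use the following notation. Throughout, $n\ge2$. The distance associated with $\|\cdot\|_{\mathtt x}$ is $d_{\mathtt x}$, and
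$$H^2(s,s')=\frac1{2n}\sum_{i=1}^n\int_{\mathbb T}\Big(\sqrt{s(t,x_i)}-\sqrt{s'(t,x_i)}\Big)^2d\mu(t).$$
We write $\mathbb E_f$ for the expectation under a Poisson process of intensity $f$, and set $\Theta_a=\{\theta\in\Theta:\theta_1=a\}$. A rectangle is a product of compact intervals of positive length. The minimax risk for a constant first coordinate is
$$R_n=\inf_{\hat a}\ \sup_a\ \sup_{\theta^1,\dots,\theta^n\in\Theta_a}\mathbb E(\hat a-a)^2,$$
where $N_i$ has intensity $s_{\theta^i}$. Positive constants $c,C$ may vary between formulas. Unless otherwise stated, they depend only on the family and on $\Theta$.

## 2. A general model selection theorem

Our models are sets of finite metric dimension in the sense of Birgé (2006).

**Definition 2.1.** A nonempty set $V$ of functions on $\mathbb X$ has metric dimension bounded by $D_V\ge1$ if, for every $\eta>0$, there is a set $S_V(\eta)$ with two properties. Every element of $V$ is within $d_{\mathtt x}$-distance $\eta$ of $S_V(\eta)$. For all $z\ge2$, every closed ball of radius $z\eta$ contains at most $\exp(D_Vz^2)$ points of $S_V(\eta)$.

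For a linear space one may take $D_V=\max(1,\dim V)$. We describe the intensities through two kinds of linear functionals.

**Definition 2.2.** A *moment* is a continuous function on $\Theta$ of the form $\theta\mapsto\int\phi\,s_\theta\,d\mu$, with $\phi$ bounded and measurable.

When $\mathbb T$ is an interval with Lebesgue measure, a *Taylor coefficient* is a continuous function of the form $\theta\mapsto s_\theta^{(j)}(t_0)$. Here we require that, on some interval $[t_0,t_0+h]\subset\mathbb T$, the $s_\theta$ agree with functions that are holomorphic and uniformly bounded on the disc $|t-t_0|<2h$.

**Assumption 2.1.** There is a vector $m=(m_1,\dots,m_r)$ of moments or Taylor coefficients such that:

(a) if $\theta,\theta'\in\Theta$ and $m(\theta)=m(\theta')$, then $\theta_1=\theta_1'$;

(b) for each $\theta^0\in\Theta$ there is a real polynomial $G(y,a)$ on $\mathbb R^r\times\mathbb R$ satisfying
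$$G(m(\theta),\theta_1)=0\ \text{ for all }\theta\in\Theta,\qquad\partial_aG(m(\theta^0),\theta^0_1)\ne0.$$

The other coordinates need not be identifiable.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds. Let $\mathbb V$ be an at most countable collection of models with metric dimensions bounded by $D_V$, and let $\Delta\ge0$ satisfy $\sum_{V\in\mathbb V}e^{-\Delta(V)}\le1$. There is an estimator $\hat u_1$ such that, for every $s$ and every map $u:\mathbb X\to\Theta$,*
$$C\,\mathbb E\|\hat u_1-u_1\|^2_{\mathtt x}\le\tau_nH^2(s,s_u)+\inf_{V\in\mathbb V}\Big\{d^2_{\mathtt x}(u_1,V)+\tau_n\frac{D_V+\Delta(V)}n\Big\}.\tag{2}$$
*Here $\tau_n=1$ if $m$ consists of moments, and $\tau_n=(\log n)^\kappa$ otherwise. The constants $C$ and $\kappa$ depend only on the family and on $\Theta$.*

The first term expresses robustness to departures from the parametric family. No condition is placed on the covariates. As with $T$-estimators, the construction is theoretical, and we make no claim about its computational cost.

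**Corollary 2.1.** *Suppose that Assumption 2.1 holds and that $s=s_u$ for some $u:\mathbb X\to\Theta$.*

*(i) Let $\mathbb X=[0,1]^d$. There is an estimator such that, whenever $u_1$ is Hölder with exponent $\beta>0$ and constant $L>0$,*
$$C\,\mathbb E\|\hat u_1-u_1\|^2_{\mathtt x}\le L^{\frac{2d}{2\beta+d}}\Big(\frac{\tau_n}n\Big)^{\frac{2\beta}{2\beta+d}}+\frac{\tau_n}n,$$
*where $C$ also depends on $\beta$ and $d$.*

*(ii) Let $x_i=i$. There is an estimator such that, whenever $u_1$ is constant on each of $K$ intervals partitioning $\{1,\dots,n\}$,*
$$C\,\mathbb E\|\hat u_1-u_1\|^2_{\mathtt x}\le\tau_n\frac{K\log(en/K)}n.$$

The corresponding bounds in Section 5 of Sart (2015) involve the smoothness, or the number of jumps, of all the coordinates. Here the other coordinates may jump at every index.

## 3. Families defined by differential equations

In this section $\mathbb T$ is an interval with Lebesgue measure, $t_0\in\mathbb T$ is not its right endpoint, and $U\subset\mathbb R^k$ is a nonempty open set.

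**Definition 3.1.** A family of intensities $\{s_\theta,\ \theta\in U\}$ with locally bounded $\Lambda$ is a *differential family* if
$$s_\theta(t)=B(t,z_\theta(t),\theta),\qquad z_\theta'(t)=A(t,z_\theta(t),\theta),\qquad z_\theta(t_0)=z_0(\theta),$$
for all $t\in\mathbb T$. Here $z_\theta$ takes values in a Euclidean space, and $A,B,z_0$ are real rational maps whose denominators do not vanish at the points where they are evaluated. The family is *linear* if $A=A_0(t,\theta)z$ and $B=B_0(t,\theta)z$, where the denominators of $A_0$ and $B_0$ do not vanish on $\mathbb T\times U$.

Linearity refers to the state $z$, and not to the parameter.

**Theorem 3.1.** *Consider a differential family in which $s_\theta=s_{\theta'}$ implies $\theta_1=\theta_1'$ for $\theta,\theta'\in U$. There is a nonzero polynomial $Q$ such that Assumption 2.1 holds on every compact set $\Theta\subset U\cap\{Q\ne0\}$. If the family is linear, the assumption holds with moments only.*

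*Hence (2) holds on every such $\Theta$, with $\tau_n=1$ in the linear case.*

We do not know whether a logarithm is needed for some nonlinear families. In the following examples the equations can be written down, and no parameter value has to be excluded.

**The Duane model.** Let $s_\theta(t)=\theta_1^2t^{2\theta_2}$ on $(0,1]$, with $\theta_1>0$ and $\theta_2>-1/2$. The moments $m_j=\int t^js_\theta=\theta_1^2/(2\theta_2+1+j)$ satisfy
$$\theta_1^2(m_0-m_1)=m_0m_1,\qquad(2\theta_2+1)(m_0-m_1)=m_1.$$

**The Goel–Okumoto and S-shaped models.** Let $s_\theta(t)=\theta_1^2t^le^{-2\theta_2t}$ on $(0,\infty)$, with $l\in\{0,1\}$ and $\theta_1,\theta_2>0$. The moments $m_j=\int t^je^{-t}s_\theta$ satisfy
$$\theta_1^2m_1^{l+1}=(l+1)^{l+1}m_0^{l+2},\qquad(2\theta_2+1)m_1=(l+1)m_0.$$

These are the three examples of Sart (2015). In each of them, (2) holds with $\tau_n=1$ for both coordinates, on every compact subset of the stated parameter domain.

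**The Bass model.** Let $s_\theta=\theta_3z'$ on $[0,\infty)$, where $z'=(\theta_2+\theta_1z)(1-z)$, $z(0)=0$ and $\theta\in(0,\infty)^3$. With $y_j=s_\theta^{(j)}(0)$, the roots of
$$2y_0^2a^2-2y_0y_1a+y_0y_2-y_1^2$$
are $\theta_1$ and $-\theta_2$. Thus (2) holds for $\theta_1$ on every compact set, with $\tau_n=(\log n)^\kappa$.

## 4. Families of finite rank

For the following families, Assumption 2.1 is also necessary.

**Assumption 4.1.** The measure $\mu$ is finite, $k\ge2$, $\Theta$ is a rectangle, and
$$s_\theta=\sum_{l=1}^rm_l(\theta)\varphi_l.$$
The $\varphi_l$ are bounded and linearly independent in $\mathbb L^2(\mu)$. The $m_l$ are real rational functions whose denominators do not vanish on $\Theta$. Finally, $\inf_{t,\theta}s_\theta(t)>0$.

The $m_l$ are moments, as one sees by using the dual basis of $(\varphi_l)$. The assumption covers vectors of independent Poisson counts whose means are positive rational functions of $\theta$.

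**Theorem 4.1.** *Under Assumption 4.1, the following statements are equivalent.*

1. *$\sup_nnR_n<\infty$.*
2. *The vector $m=(m_1,\dots,m_r)$ satisfies (a) and (b) of Assumption 2.1.*
3. *The conclusion of Theorem 2.1 holds with $\tau_n=1$, for all $n$, all covariates and all weighted collections of models.*

It suffices to check (b) on generators of the ideal of polynomial relations between $m$ and $\theta_1$. For instance, take three counts with means
$$2+\theta_2,\qquad\theta_3^2,\qquad\theta_1+\theta_2\theta_3,$$
where $\Theta=[3,4]\times J\times[1,2]$ is a rectangle and $J\subset[-1,1]$. The ideal is generated by $(y_3-a)^2-(y_1-2)^2y_2$, whose derivative in $a$ equals $-2\theta_2\theta_3$ at $(m(\theta),\theta_1)$. Therefore $R_n=O(1/n)$ if and only if $0\notin J$. The Fisher information is nonsingular in both cases.

Without algebraic structure, even a polynomial rate may be out of reach.

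**Proposition 4.1.** *There is a function $f$, real analytic near $[-1,1]$ and bounded by $1$ on this interval, with the following property. For two counts with means $2+\theta_2$ and $\theta_1+f(\theta_2)$, where $\Theta=[2,3]\times[-1,1]$,*
$$\limsup_{n\to\infty}n^\gamma R_n=\infty\quad\text{for every }\gamma>0.$$

## 5. Sums of exponentials

We now determine the cost of the exceptional set in a standard linear differential family. Let $p\ge2$, let $\mathbb T=[0,1]$ with Lebesgue measure, and set
$$s_\theta(t)=\sum_{j=1}^p\alpha_je^{-\lambda_jt},\qquad\theta=(\alpha_1,\dots,\alpha_p,\lambda_1,\dots,\lambda_p).$$
We take $\Theta=J_0^p\times J_1\times\dots\times J_p$. The $J_j$ are compact subintervals of $(0,\infty)$ of positive length, and $J_1,\dots,J_p$ are disjoint. Such intensities describe photon arrival times in fluorescence decay, the covariate being a pixel. The parametrization is one-to-one. Its Fisher information is nonsingular, because the functions $e^{-\lambda_jt}$ and $te^{-\lambda_jt}$ are linearly independent.

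**Theorem 5.1.** *(i) Inequality (2) holds with $\tau_n=1$ on $\Theta$ when the coordinate of interest is any of the $\lambda_j$. It holds for $\alpha_1$, with $\tau_n=1$, on every compact subset of $\Theta$ where $\alpha_1\notin\{\alpha_2,\dots,\alpha_p\}$.*

*(ii) On the whole of $\Theta$, the minimax risk for a constant $\alpha_1$ satisfies, for every $\gamma>0$,*
$$c_\gamma\,n^{-\frac1{2p-1}-\gamma}\le R_n\le C\,n^{-\frac1{2p-1}}.$$

With two components, a shared decay rate can thus be estimated with error of order $n^{-1/2}$, while the best error for a shared amplitude is $n^{-1/6+o(1)}$.

The same exponent occurs for finite mixtures whose components merge (Heinrich and Kahn, 2018). Here the components stay apart, and the cause is different. The expectation of a bounded statistic extends to an entire function of $\theta$, symmetric in the pairs $(\alpha_j,\lambda_j)$. If it vanishes on $\Theta\cap\{\alpha_1=a\}$, it must also vanish where $\alpha_2=a$, although relabelling the components leads out of $\Theta$.

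## 6. Proofs

### 6.1. Proof of Theorem 2.1

#### 6.1.1. Estimating polynomials

For a polynomial $P$, let $|P|$ be the sum of the absolute values of its coefficients.

**Lemma 6.1.** *Fix $m$ and an integer $\ell$. There is a linear map $P\mapsto g_P$, from real polynomials of degree at most $\ell$ to statistics of one process, such that for a suitable $\kappa$ and all $\theta\in\Theta$,*
$$\|g_P\|_\infty\le C\tau_n^{1/2}|P|,\qquad\big|\mathbb E_{s_\theta}g_P-e^{-\Lambda(\theta)}P(m(\theta))\big|\le C|P|/n.$$
*If $m$ consists of moments, the last difference is zero.*

*Proof.* It suffices to treat monomials. Let $\phi_1,\dots,\phi_q$ be bounded. Define $g=0$ unless the process has exactly $q$ points $t_1,\dots,t_q$, counted with multiplicity. In that case set $g=\sum_\pi\prod_l\phi_l(t_{\pi(l)})$, the sum being over all permutations. Conditioning on the number of points gives
$$\mathbb E_{s_\theta}g=e^{-\Lambda(\theta)}\prod_{l=1}^q\int\phi_ls_\theta\,d\mu,\qquad\|g\|_\infty\le q!\prod_l\|\phi_l\|_\infty.$$
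This settles the case of moments.

For a Taylor coefficient, let $(\psi_l)$ be the orthonormal Legendre polynomials on $[t_0,t_0+h]$. Set $\phi=\sum_{l\le L}\psi_l^{(j)}(t_0)\psi_l$ on this interval, and $\phi=0$ elsewhere. Then $\int\phi P=P^{(j)}(t_0)$ for every polynomial $P$ of degree at most $L$. The bound $\|\psi_l\|_\infty\le C\sqrt{l+1}$ and Markov's inequality for polynomials give $\|\phi\|_\infty\le CL^{2j+2}$.

By Cauchy's estimates, $s_\theta$ differs from its Taylor polynomial of degree $L\ge j$ by at most $C2^{-L}$ on the interval. Hence
$$\Big|\int\phi s_\theta-s_\theta^{(j)}(t_0)\Big|\le CL^{2j+2}2^{-L}.$$
Take $L=j+\lceil2\log_2n\rceil$ and use these functions $\phi$ in the first construction. ∎

#### 6.1.2. Definition of the tests

**Lemma 6.2.** *There are a constant $c>0$, a number $\sigma\ge1$ with $\sigma^2\le C\tau_n$, and statistics $g_{a,b}=-g_{b,a}$, $a,b\in\mathbb R$, with the following properties. The range of $g_{a,b}$ lies in an interval of length $2\sigma|a-b|$. For every $\theta\in\Theta$ and every integrable intensity $f$,*
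$$\mathbb E_fg_{a,b}\le-c(a-b)^2+C\Big[(\theta_1-a)^2+\sigma^2\!\int(\sqrt f-\sqrt{s_\theta})^2d\mu+n^{-2}\Big].\tag{3}$$

*Proof.* Let $I$ be a compact interval containing all values of $\theta_1$. By (b) and compactness, there are finitely many relations $G_l$ such that $\sum_l(\partial_aG_l)^2>0$ at every point $(m(\theta),\theta_1)$. Put $G=-\sum_lG_l\,\partial_aG_l$. Then
$$G(m(\theta),a)=(\theta_1-a)W(\theta,a),$$
where $W$ is continuous on $\Theta\times I$ and $W(\theta,\theta_1)>0$. Choose $\rho>0$ such that $W$ is bounded away from zero on $\{|\theta_1-a|\le\rho\}$.

By (a) and compactness, $\theta_1$ is a continuous function of $m(\theta)$. The Weierstrass theorem gives a polynomial $R$ with $|R(m(\theta))-\theta_1|\le\rho/8$ on $\Theta$. For $a,b\in I$, set
$$P_{a,b}(y)=\begin{cases}G\big(y,\frac{a+b}2\big)&\text{if }|a-b|\le\rho,\\ R(y)-\frac{a+b}2&\text{otherwise.}\end{cases}$$
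These polynomials have bounded degrees and coefficients.

If $|\theta_1-a|\le|b-a|/4$, both definitions give $(b-a)P_{a,b}(m(\theta))\le-c(b-a)^2$. Otherwise $|b-a|$ and $|P_{a,b}(m(\theta))|$ are both at most $C|\theta_1-a|$. Since $\Lambda$ is bounded, there is $c_1>0$ such that, in all cases,
$$(b-a)e^{-\Lambda(\theta)}P_{a,b}(m(\theta))\le-2c_1(b-a)^2+C(\theta_1-a)^2.\tag{4}$$

Let $g^0_{a,b}=(b-a)g_{P_{a,b}}$. It is antisymmetric in $(a,b)$ and bounded by $\sigma|a-b|$ for a suitable $\sigma$. Write $\omega^2=\int(\sqrt f-\sqrt{s_\theta})^2d\mu$. The two Poisson laws have Hellinger affinity $e^{-\omega^2/2}$, so their total variation distance is at most $\omega$. By Lemma 6.1, $\mathbb E_fg^0_{a,b}$ differs from the left side of (4) by at most
$$|b-a|(2\sigma\omega+C/n)\le c_1(b-a)^2+C(\sigma^2\omega^2+n^{-2}).$$
This proves (3) for $a,b\in I$, with constant $c_1$.

For real $a,b$, let $\bar a,\bar b$ be their projections on $I$, and set
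$$g_{a,b}=g^0_{\bar a,\bar b}+c_1\big[(a-\bar a)^2-(b-\bar b)^2\big].$$
Both $|a-\bar a|$ and $|\bar a-\theta_1|$ are at most $|a-\theta_1|$. Moreover, $(a-b)^2\le3[(a-\bar a)^2+(\bar a-\bar b)^2+(b-\bar b)^2]$. Thus (3) holds with $c=c_1/3$. ∎

#### 6.1.3. The selection rule

Keep $c$ and $\sigma$ from Lemma 6.2, and define
$$T(v,v')=\sum_{i=1}^ng_{v(x_i),v'(x_i)}(N_i),\qquad\eta_V^2=\frac{32\sigma^2D_V}{c^2n},\qquad\operatorname{pen}(V)=\frac{2\sigma^2}c\big(5D_V+\Delta(V)\big).$$
The candidates are the countably many pairs $(V,v)$ with $v\in S_V(\eta_V)$. Set
$$\Upsilon(V,v)=\sup_{(V',v')}\big[T(v,v')-\operatorname{pen}(V')\big]+\operatorname{pen}(V)\ \ge0.$$
Let $(\hat V,\hat u_1)$ be the first candidate, in a fixed enumeration, with $\Upsilon\le\inf\Upsilon+1$.

Fix $V_0\in\mathbb V$ and $v_0\in S_{V_0}(\eta_{V_0})$ with $d_{\mathtt x}(u_1,v_0)\le d_{\mathtt x}(u_1,V_0)+2\eta_{V_0}$. Write $d_v=d_{\mathtt x}(v,v_0)$. By (3),
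$$\mathbb E\,T(v_0,v)\le-cnd_v^2+B,\qquad B=C\big[nd^2_{\mathtt x}(u_1,v_0)+n\sigma^2H^2(s,s_u)+1\big].$$
For $z\ge0$, Hoeffding's inequality gives
$$\mathbb P\Big[T(v_0,v)>-\tfrac c2nd_v^2+B+z\Big]\le\exp\Big(-\frac{c^2nd_v^2}{8\sigma^2}-\frac{cz}{2\sigma^2}\Big).$$
Splitting the net into shells around $v_0$, we get
$$\sum_{v\in S_V(\eta_V)}e^{-4D_Vd_v^2/\eta_V^2}\le e^{4D_V}+\sum_{l\ge2}e^{D_V((l+1)^2-4l^2)}\le e^{5D_V}.$$
Let $\xi>0$ and $B_\xi=B+2\sigma^2\xi/c$. By a union bound, with probability at least $1-e^{-\xi}$ all candidates satisfy
$$T(v_0,v)\le-\tfrac c2nd_v^2+B_\xi+\operatorname{pen}(V).$$
On this event, $\Upsilon(V_0,v_0)\le B_\xi+\operatorname{pen}(V_0)$. The antisymmetry of $T$ also gives
$$\Upsilon(\hat V,\hat u_1)\ge\tfrac c2nd^2_{\mathtt x}(\hat u_1,v_0)-B_\xi-\operatorname{pen}(V_0).$$
Therefore $\frac c2nd^2_{\mathtt x}(\hat u_1,v_0)\le2B_\xi+2\operatorname{pen}(V_0)+1$. Integrating in $\xi$, using the triangle inequality and optimizing over $V_0$ proves (2). ∎

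### 6.2. Proof of Corollary 2.1

For (i), use the spaces of piecewise polynomials of degree at most $l\ge0$ on the regular partition into $J^d$ cubes, $J\ge1$, with weights $J+l+1$. Their dimensions are at most $J^d(l+1)^d$. For $l=\lceil\beta\rceil-1$, the approximation error is at most $CLJ^{-\beta}$. Take $J=\lceil(nL^2/\tau_n)^{1/(2\beta+d)}\rceil$.

For (ii), use the piecewise constant functions on each partition into intervals. As in Sart (2015), give a partition with $K$ intervals the weight $K+\log\binom{n-1}{K-1}$, which is at most $2K\log(en/K)$. ∎

### 6.3. Proof of Theorem 3.1

We may take $t_0=0$. Put $y_j(\theta)=s_\theta^{(j)}(0)$.

#### 6.3.1. The general case

Differentiating the system shows that each $y_j$ is a ratio of polynomials whose denominator does not vanish on $U$. By Cauchy's existence theorem, the $s_\theta$ extend holomorphically to a disc around $0$, with radius and bound uniform over any compact subset of $U$. The $y_j$ are thus Taylor coefficients in the sense of Definition 2.2. Together they determine $s_\theta$, which is analytic on $\mathbb T$.

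By Hilbert's basis theorem, finitely many of the numerators of $y_j(\theta)-y_j(\theta')$ generate the same ideal as all of them. So, for some $r$, the vector $y=(y_0,\dots,y_r)$ determines $s_\theta$ on $U$. This gives (a).

The coordinate $\theta_1$ is constant on the fibres of $y$ in $U$. On the open set where $dy$ has maximal rank, the constant rank theorem gives $\ker dy\subset\ker d\theta_1$. The maps $y$ and $(y,\theta_1)$ therefore have the same generic rank. By the Jacobian criterion for algebraic independence, $\theta_1$ is algebraic over the field $\mathbb R(y_0,\dots,y_r)$.

Its minimal polynomial has simple roots. Clearing denominators gives a polynomial $G$ such that $G(y(\theta),\theta_1)=0$ identically, while $\partial_aG(y(\theta),\theta_1)$ is a nonzero rational function. Let $Q_1$ be its numerator. Then (b) holds wherever $Q_1\ne0$.

#### 6.3.2. The linear case

Let $\mathcal If(t)=\int_0^tf$. Call an operator *elementary* if it is a constant map $f\mapsto t^j$, or a map $f\mapsto\mathcal I^i(t^jf)$ with $i+j\ge1$. For a vector $m$ of moments, let $\mathcal R(m)$ be the ring of functions $P(m)/\tilde P(m)$ on $\Theta$, where $P,\tilde P$ are polynomials and $\tilde P(m)>0$ on $\Theta$. Its positive elements are invertible.

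**Lemma 6.3.** *Let $s_\theta(t)$ be continuous on $[0,h]\times\Theta$ and analytic in $t$. Let $E_1,\dots,E_q$ be elementary operators. Suppose that, for each $\theta\in\Theta$, the functions $E_ls_\theta$ are linearly independent on $[0,h]$ and*
$$s_\theta=\sum_{l=1}^qc_l(\theta)E_ls_\theta.\tag{5}$$
*Then there is a vector $m$ of moments such that all the $c_l$ and all the $y_j$ belong to $\mathcal R(m)$.*

*Proof.* Consider the matrix $M(\theta)$ with entries $\int_0^ht^bE_ls_\theta\,dt$, for $0\le b\le b_0$ and $1\le l\le q$. Polynomials are dense in $\mathbb L^2[0,h]$, so for each $\theta$ it has rank $q$ when $b_0$ is large. By continuity and compactness, one $b_0$ works on all of $\Theta$.

By Fubini's theorem, the entries of $M$ and of the vector $w=(\int_0^ht^bs_\theta)_{b\le b_0}$ are affine functions of finitely many moments $\int_0^ht^js_\theta$. Let $m$ collect these moments. Equation (5) gives $(c_l)_l=(M^\top M)^{-1}M^\top w$, so $c_l\in\mathcal R(m)$.

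The coefficient of $t^j$ in $E_ls_\theta$ is either a constant or a constant multiple of one of $y_0,\dots,y_{j-1}$. By (5) and induction, each $y_j$ is a polynomial in $c_1,\dots,c_q$. ∎

Now let $\mathbb K=\mathbb R(\theta)$ and $\mathbf s=\sum_jy_jt^j/j!\in\mathbb K[[t]]$. Let $\mathcal O$ be the Noetherian ring of rational functions of $t$ over $\mathbb K$ with no pole at $0$. If $\mathbf z$ is the formal solution of the system, then $\mathbf s^{(j)}=B_j\mathbf z$, where the row vectors $B_{j+1}=\partial_tB_j+B_jA_0$ have entries in $\mathcal O$.

The $\mathcal O$-modules generated by $B_0,\dots,B_j$ increase with $j$, and hence stabilize. So some $B_\ell$, with $\ell\ge1$, is an $\mathcal O$-linear combination of its predecessors. After clearing denominators and applying Leibniz's rule, we obtain
$$\sum_{i=0}^\ell(p_i\mathbf s)^{(i)}=0,\qquad p_i\in\mathbb K[t],\quad p_\ell(0)=1.$$
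Integrating $\ell$ times expresses $\mathbf s$ as $\sum_lc_lE_l\mathbf s$, with $c_l\in\mathbb K$ and $E_l$ elementary.

Choose such an expression with the fewest terms. The series $E_l\mathbf s$ are then linearly independent over $\mathbb K$, so their matrix of coefficients has a nonzero maximal minor. Let $Q_2$ be the product of the numerator of this minor and the denominators of the $c_l$. Set $Q=Q_1Q_2$.

Lemma 6.3 applies on every compact $\Theta\subset U\cap\{Q\ne0\}$. The resulting vector $m$ determines $y$, which gives (a). For (b), substitute the expressions of $y_0,\dots,y_r$ in $\mathcal R(m)$ into $G(y,a)$, and clear their positive denominators. ∎

### 6.4. A lemma for lower bounds

Suppose that $\mu$ is finite and that $0<s_-\le s_\theta\le s_+$ for constants $s_\pm$. Let $P_0$ be the law of the Poisson process with constant intensity $s_-$. For a bounded complex function $f$, set
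$$L_f=\exp\Big(\int(s_--f)\,d\mu\Big)\prod_{t\in N}\frac{f(t)}{s_-}.$$
When $f\ge0$, this is the density with respect to $P_0$ of the law of the process with intensity $f$. For every $f$, the exponential formula for Poisson processes gives
$$\int L_f\,dP_0=1,\qquad\int|L_f|^2dP_0=\exp\Big(\frac1{s_-}\int|f-s_-|^2d\mu\Big).\tag{6}$$
Let $\varepsilon(a,b)$ be the distance in $\mathbb L^2(P_0)$ between the convex hulls of $\{L_{s_\theta}:\theta\in\Theta_a\}$ and $\{L_{s_\theta}:\theta\in\Theta_b\}$.

**Lemma 6.4.** *There are $c_0,C>0$, depending only on $s_\pm$ and $\mu(\mathbb T)$, such that:*

*(i) if $n\varepsilon^2(a,b)\le c_0$, then $R_n\ge(b-a)^2/16$;*

*(ii) there is a real $g$ with $\|g\|_{\mathbb L^2(P_0)}\le C$ for which $F(f)=\int gL_f\,dP_0$ satisfies*
$$F(s_\theta)\le0\ \text{ on }\Theta_a,\qquad F(s_\theta)\ge\varepsilon(a,b)\ \text{ on }\Theta_b.$$

*Proof.* For (i), choose $\bar L,\bar L'$ in the two hulls at squared distance at most $2c_0/n$. Both are at least $e^{-s_+\mu(\mathbb T)}$. For small $c_0$, it follows that $n\int(\sqrt{\bar L}-\sqrt{\bar L'})^2dP_0\le1/4$. The total variation distance between their $n$-fold products is then at most $1/2$. These products are the laws of the data when the $\theta^i$ are drawn independently from priors on $\Theta_a$ and on $\Theta_b$. Under one of them, any estimator errs by at least $|b-a|/2$ with probability at least $1/4$.

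For (ii), take $g=0$ if $\varepsilon(a,b)=0$. Otherwise, separate the hulls by a unit vector $g_0$, and subtract from it the constant $\sup_{\theta\in\Theta_a}\int g_0L_{s_\theta}dP_0$. This constant is bounded by (6). ∎

We shall repeatedly use the following consequence. Suppose that $f_w(t)$ is entire in $w\in\mathbb C^d$, and is bounded uniformly in $t$ when $w$ stays in a compact set. Then $w\mapsto F(f_w)$ is entire, by dominated convergence. By (6), it is bounded on each compact set **uniformly in $a$ and $b$**.

### 6.5. Proof of Theorem 4.1

Theorem 2.1 gives $2\Rightarrow3$. Taking $x_i=i$ and the single model of constant functions gives $3\Rightarrow1$. Assume statement 1. Condition (a) is then immediate, and we must prove (b).

A function on an algebraic set is called holomorphic if it is locally the restriction of a holomorphic function of the ambient space. We use four classical facts.

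- **(F1)** Let $X$ be an irreducible complex affine variety with ideal $\mathfrak I$, and let $\pi$ be a polynomial that is not constant on $X$. Then $\mathfrak I+(\pi-a)$ is a radical ideal for all but finitely many $a$ (Grothendieck, 1966, Théorème 9.7.7).
- **(F2)** The holomorphic germs vanishing on an algebraic set are generated by the polynomials vanishing on it (Serre, 1956, Proposition 4).
- **(F3)** On an open subset of an algebraic set, a locally uniform limit of holomorphic functions is holomorphic (Gunning and Rossi, 1965, Chapter V).
- **(F4)** If a point of an analytic set is isolated in its fibre under a linear map, this map is proper from some bounded neighbourhood of the point in the set to a polydisc centred at its image (Chirka, 1989, §3).

**Step 1: entire estimating equations.** Suppose that $R_n\le C/n$. Given values $a<b$ of $\theta_1$, take the smallest $n\ge2$ with $C/n<(b-a)^2/16$. Lemma 6.4(i) forces $n\varepsilon^2(a,b)>c_0$. Hence
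$$\varepsilon(a,b)\ge c(b-a).$$
Apply Lemma 6.4(ii) to $f=\sum_ly_l\varphi_l$. We get entire functions $F_{a,b}$ of $y\in\mathbb C^r$, uniformly bounded on compact sets. Writing $\zeta=(\theta_2,\dots,\theta_k)$, they satisfy
$$F_{a,b}(m(a,\zeta))\le0,\qquad F_{a,b}(m(b,\zeta))\ge c(b-a).$$
Let $b\downarrow a$. By Montel's theorem, a subsequence converges locally uniformly, together with its derivatives, to an entire function $F_a$ such that
$$F_a\circ m=0\quad\text{and}\quad\partial_1(F_a\circ m)\ge c\quad\text{on }\Theta_a.\tag{7}$$
This applies to every interior value $a$ of $\theta_1$. The $F_a$ are again uniformly bounded on compact sets.

**Step 2: division on an algebraic variety.** Let $\Omega\subset\mathbb C^k$ be the set where the denominators of $m$ do not vanish. Put $\Phi(\theta)=(m(\theta),\theta_1)$, and let $X\subset\mathbb C^{r+1}$ be the Zariski closure of $\Phi(\Omega)$. It is irreducible, of some dimension $d\ge1$. Let $\mathfrak I$ be its ideal, $\pi$ the last coordinate, and $X_a=X\cap\{\pi=a\}$. Each nonempty $X_a$ has pure dimension $d-1$.

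By Chevalley's theorem, $X\setminus\Phi(\Omega)$ lies in an algebraic set of dimension at most $d-1$. For all but finitely many $a$, the intersection of this set with $X_a$ is empty or has dimension at most $d-2$. The image of $\Omega_a=\Omega\cap\{\theta_1=a\}$ is then dense in $X_a$ for the usual topology. Call an interior value $a$ *good* if this holds and $\mathfrak I+(\pi-a)$ is radical. By (F1), all but finitely many interior values are good.

The set $\Omega_a$ is connected, and $F_a\circ m$ vanishes on the real rectangle $\Theta_a$. It therefore vanishes on $\Omega_a$. So, for good $a$, the function $F_a$, viewed as a function on $\mathbb C^{r+1}$, vanishes on $X_a$. By (F2), there is a holomorphic function $H_a$ on $X$ with $F_a=(\pi-a)H_a$ on $X$. By (7),
$$H_a(\Phi(\theta))\ge c\quad\text{for }\theta\in\Theta_a.\tag{8}$$

**Step 3: passage to an arbitrary point.** Fix $\theta^0=(a_0,\zeta^0)\in\Theta$ and put $x^0=\Phi(\theta^0)$. Choose good values $a_j\to a_0$ such that $F_{a_j}$ converges locally uniformly to an entire function $F$.

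Since $X_{a_0}$ has dimension $d-1$, there is a linear map $\ell:\mathbb C^{r+1}\to\mathbb C^{d-1}$ such that $x^0$ is isolated in its fibre under $(\pi,\ell)$ in $X$. By (F4), this map is proper from a bounded neighbourhood $O$ of $x^0$ in $X$ to a polydisc. Choose $\rho>0$ smaller than the first radius of this polydisc.

Every component of a slice $O\cap\{\ell=w\}$ has positive dimension, and the part of the slice where $|\pi-a_0|\le\rho$ is compact. The maximum principle on these slices gives, for every holomorphic $h$ on $O$,
$$\sup_{O\cap\{|\pi-a_0|\le\rho\}}|h|\le\sup_{O\cap\{|\pi-a_0|=\rho\}}|h|.$$
On the set on the right, $H_{a_j}=F_{a_j}/(\pi-a_j)$ converges uniformly. Applying the inequality to differences shows that $H_{a_j}$ converges uniformly near $x^0$ in $X$. By (F3), the limit extends to a holomorphic germ $H_\infty$ of the ambient space. By (8), $H_\infty(x^0)\ge c$.

The germ $F-(\pi-a_0)H_\infty$ vanishes on $X$. Its derivative in the last coordinate at $x^0$ is $-H_\infty(x^0)\ne0$. By (F2), it equals $\sum_lh_lG_l$ for some holomorphic germs $h_l$ and some $G_l\in\mathfrak I$. Since $G_l(x^0)=0$, one of the $\partial_aG_l(x^0)$ is nonzero. Taking the real or imaginary parts of the coefficients of this $G_l$ gives (b). ∎

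### 6.6. Proof of Proposition 4.1

Let $T_q$ be the Chebyshev polynomial of degree $q$. For integers $1\le q_1<q_2<\cdots$ to be chosen, set
$$f=\sum_{j\ge1}e^{-q_j}T_{q_j}.$$
The series converges uniformly in a complex neighbourhood of $[-1,1]$, and $|f|<1$ on this interval. Lemma 6.4 applies with $s_-=1$ and $s_+=4$, whatever the $q_j$.

Fix $j$. Write $q=q_j$ and $\delta=e^{-q}$, and let $f_{j-1}$ be the sum of the first $j-1$ terms. Let $\pi_0$ and $\pi_1$ be the laws of $\cos(2\pi l/q)$ and $\cos((2\pi l+\pi/2)/q)$, where $l$ is uniform on $\{0,\dots,q-1\}$. They give the same integral to each polynomial of degree less than $q$. Moreover, $T_q=1$ on the support of $\pi_0$, and $T_q=0$ on that of $\pi_1$.

Take $F$ from Lemma 6.4(ii), with $a=2$ and $b=2+\delta$, and view it as a function of the two means. Set
$$h(z)=F\big(2+z,\ 2+\delta+f_{j-1}(z)\big).$$
Up to $O(e^{-q_{j+1}})$, this is the value of $F$ at the parameter $(a,z)$ for $z$ in the support of $\pi_0$, and at $(b,z)$ for $z$ in the support of $\pi_1$. Therefore
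$$\varepsilon(a,b)\le\int h\,d(\pi_1-\pi_0)+Ce^{-q_{j+1}}.$$
On the disc $|z|\le e^{j+1}$, the entire function $h$ has a bound depending only on $j$ and $q_1,\dots,q_{j-1}$. Subtracting its Taylor polynomial of degree $q-1$ bounds the integral by $C_je^{-(j+1)q}$, where $C_j$ has the same dependence.

Choose the integers recursively so that $e^{q_j}\ge C_j$ and $q_{j+1}\ge(j+1)q_j$. Then $\varepsilon(a,b)\le C\delta^j$. For large $j$ and $n_j=\lfloor c_0/(C\delta^j)^2\rfloor$, Lemma 6.4(i) gives $R_{n_j}\ge\delta^2/16\ge c\,n_j^{-1/j}$. Since $n_j\to\infty$, the result follows. ∎

### 6.7. Proof of Theorem 5.1

#### 6.7.1. Proof of (i)

Let $e_i(\lambda)$ be the elementary symmetric polynomials in the $\lambda_j$. Integrating the equation $\prod_j(\partial_t+\lambda_j)s_\theta=0$ a total of $p$ times gives
$$s_\theta=-\sum_{i=1}^pe_i(\lambda)\,\mathcal I^is_\theta+\sum_{i=0}^{p-1}b_i(\theta)t^i.$$
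The $2p$ functions on the right are linearly independent. Indeed, $p$ differentiations turn a relation between them into an equation for $s_\theta$ with constant coefficients and order less than $p$. That equation must be trivial, because the $\lambda_j$ are distinct and the $\alpha_j$ are nonzero. The polynomial part of the relation then vanishes too.

Lemma 6.3 thus applies on all of $\Theta$. It gives moments $m$ such that $\mathcal R(m)$ contains the $e_i(\lambda)$ and all the sums $\sum_j\alpha_j\lambda_j^l=(-1)^ly_l$. In particular, $m$ determines $\theta$.

Write $\alpha_j=\sum_{i<p}\beta_i\lambda_j^i$ by interpolation. The $\beta_i$ solve
$$\sum_{i<p}\beta_i\sum_j\lambda_j^{i+l}=(-1)^ly_l,\qquad0\le l<p.$$
This system has coefficients in $\mathcal R(m)$ and determinant $\prod_{i<j}(\lambda_i-\lambda_j)^2>0$. Hence $\beta_i\in\mathcal R(m)$. By the fundamental theorem on symmetric polynomials,
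$$\text{every polynomial symmetric in the pairs }(\alpha_j,\lambda_j)\text{ belongs to }\mathcal R(m).\tag{9}$$
Apply this to the coefficients of $\prod_j(a-\lambda_j)$ and $\prod_j(a-\alpha_j)$, and clear denominators. This gives (b) in the two cases of (i), and Theorem 2.1 applies.

#### 6.7.2. The upper bound in (ii)

Put $q=2p-1$. Choose a polynomial $w$ with $w\ge1$ on $J_1$ and $|w|\le1/(2p)$ on $J_2,\dots,J_p$. For $a<b$ in $J_0$, let $z=(a+b)/2$, $\delta=(b-a)/2$, and
$$\Psi_{a,b}(\theta)=\prod_{i=1}^p\big[(\alpha_i-z)^2+\delta^2\big]\ \sum_{j=1}^pw(\lambda_j)\frac{\alpha_j-z}{(\alpha_j-z)^2+\delta^2}.$$
Each fraction is at most $1/(2\delta)$ in absolute value. The first one equals $1/(2\delta)$ on $\Theta_b$ and $-1/(2\delta)$ on $\Theta_a$. The product is at least $\delta^{2p}$. Hence
$$\Psi_{a,b}\ge\delta^q/4\ \text{ on }\Theta_b,\qquad\Psi_{a,b}\le-\delta^q/4\ \text{ on }\Theta_a.\tag{10}$$

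The function $\Psi_{a,b}$ is a polynomial in $(z,\delta)$ whose coefficients are symmetric polynomials in the pairs. By (9), it equals $P_{a,b}(m)/\tilde P(m)$. Here the positive denominator is fixed, and the $P_{a,b}$ have bounded coefficients and degree at most some $\ell$.

Let $M(\theta)=(e^{-\Lambda(\theta)}m(\theta)^\nu)_{|\nu|\le\ell}$, and let $\mathcal C_a$ be the convex hull of $M(\Theta_a)$. By (10), the Euclidean distance between $\mathcal C_a$ and $\mathcal C_b$ is at least $c|a-b|^q$.

Lemma 6.1 provides a bounded unbiased estimator of $M(\theta)$ from one process. Let $\bar M$ be its average over the $n$ processes, and let $\hat a$ be the smallest minimizer of the continuous function $b\mapsto\operatorname{dist}(\bar M,\mathcal C_b)$ on $J_0$. If $a$ is the true value, then $\mathbb E\bar M\in\mathcal C_a$. It follows that
$$c|\hat a-a|^q\le2\|\bar M-\mathbb E\bar M\|.$$
Since $\mathbb E\|\bar M-\mathbb E\bar M\|^2\le C/n$, Jensen's inequality gives $R_n\le Cn^{-1/q}$.

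#### 6.7.3. The lower bound in (ii)

We need a standard form of the propagation of smallness.

**Lemma 6.5.** *Let $K\subset\mathbb R^p$ be a rectangle and $K'\subset\mathbb C^p$ a compact set. Consider a family of entire functions that is uniformly bounded on every compact set. For each $\gamma'\in(0,1)$, there is $C$ such that all its members satisfy*
$$\sup_{K'}|f|\le C\big(\sup_K|f|\big)^{1-\gamma'}.$$

*Proof.* Bernstein's growth inequality, applied in each variable, gives $C_0>1$ such that $\sup_{K'}|P|\le C_0^L\sup_K|P|$ for polynomials of degree at most $L$. For every $R>1$, the Taylor polynomial of degree $L$ approximates $f$ within $C_RR^{-L}$ on $K\cup K'$, uniformly over the family. With $\omega=\sup_K|f|$, we obtain
$$\sup_{K'}|f|\le C_0^L(\omega+2C_RR^{-L}).$$
We may assume that $0<\omega<1$. Take $R=C_0^{1/\gamma'}$ and $L=\lceil\log(1/\omega)/\log R\rceil$. ∎

Fix an interior point $a$ of $J_0$ and a small $\chi>0$, on which the constants below may depend. For small $\delta>0$, set
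$$b=a+\delta,\qquad\rho=\delta^{1-\chi},\qquad h=\delta/\rho=\delta^\chi.$$
Take $F$ from Lemma 6.4(ii). The function $\theta\mapsto F(s_\theta)$ is entire on $\mathbb C^{2p}$ and symmetric in the pairs $(\alpha_j,\lambda_j)$. It is bounded on compact sets uniformly in $\delta$.

Put $\alpha_j=a+\rho v_j$ and $K=J_1\times\dots\times J_p$. Uniformly over $v\in[-1,1]^p$ and $\lambda\in K$, Taylor's formula gives
$$F(s_\theta)=P_\lambda(v)+O(\rho^q),\qquad P_\lambda(v)=\sum_{|\nu|\le2p-2}f_\nu(\lambda)v^\nu.$$
The $f_\nu$ are entire, and are also bounded on compact sets uniformly in $\delta$. Write $v=(v_1,v')$. The two inequalities of Lemma 6.4(ii) become
$$P_\lambda(0,v')\le C\rho^q,\qquad P_\lambda(h,v')\ge\varepsilon(a,b)-C\rho^q.\tag{11}$$

Let $\|f\|=\sup_K|f|$ and $S=\max_\nu\|f_\nu\|$. We claim that, for small $\delta$,
$$S\le\rho^qh^{-2}.\tag{12}$$
Suppose the contrary. Then $\rho^q<Sh^2$ and $S\ge\delta^q$.

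If $\nu'$ is a rearrangement of $\nu$, symmetry shows that $f_{\nu'}$ is $f_\nu$ composed with a permutation of its variables. Apply Lemma 6.5, with $K'$ the union of the permuted copies of $K$. For fixed $e\in(0,1]$, we obtain
$$\|f_\nu\|=O(Sh^e)\quad\Longrightarrow\quad\|f_{\nu'}\|=O(Sh^{e/2}).\tag{13}$$
Indeed, $Sh^e\ge\delta^{q+1}$, so the factor lost in the lemma is at most $\delta^{-(q+1)\gamma'}$. This equals $h^{-e/2}$ for $\gamma'=\chi e/(2q+2)$.

*Indices with a zero entry.* We have $|P_\lambda(h,v')-P_\lambda(0,v')|\le CSh$. Together with (11), this gives $|P_\lambda(0,v')|\le CSh$. Norms on polynomials of bounded degree are equivalent, so $\|f_\nu\|=O(Sh)$ whenever $\nu_1=0$. By (13),
$$\|f_\nu\|=O(Sh^{1/2})\quad\text{whenever some entry of }\nu\text{ is }0.\tag{14}$$

*Indices with two entries equal to one.* Let $Z(v')=\partial_1P_\lambda(0,v')$. Subtracting the inequalities in (11) gives $hZ\ge-C\rho^q-CSh^2$. Hence $Z\ge-CSh$ on $[-1,1]^{p-1}$. By (14), $|Z|\le CSh^{1/2}$ where $v_2=0$. Evaluating $Z$ at $v_2=\pm h^{1/4}$ and expanding in $v_2$, we get
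$$\pm h^{1/4}\,\frac{\partial Z}{\partial v_2}\Big|_{v_2=0}\ge-CSh^{1/2}.$$
Thus $\|f_\nu\|=O(Sh^{1/4})$ whenever $\nu_1=\nu_2=1$. By (13),
$$\|f_\nu\|=O(Sh^{1/8})\quad\text{whenever two entries of }\nu\text{ equal }1.\tag{15}$$

An index with no zero entry and at most one entry equal to $1$ has $|\nu|\ge2p-1$. So (14) and (15) cover every coefficient of $P_\lambda$, and $S\le CSh^{1/8}$. This is impossible for small $\delta$, which proves (12).

Finally, (11) and (12) give
$$\varepsilon(a,a+\delta)\le C(S+\rho^q)\le C\delta^{q'},\qquad q'=q-(q+2)\chi.$$
Take $\delta=c\,n^{-1/(2q')}$ with $c$ small. Lemma 6.4(i) yields $R_n\ge c'n^{-1/q'}$. Since $\chi$ can be arbitrarily small, the proof is complete. ∎

## References

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *J. Roy. Statist. Soc. B* 32.

Baraud, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields* 151.

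Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* 46.

Batenkov, D. (2009). Moment inversion problem for piecewise D-finite functions. *Inverse Problems* 25.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Birgé, L. (2007). Model selection for Poisson processes. *IMS Lecture Notes Monogr. Ser.* 55.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78.

Chen, J. (2022). Estimating a regression function in exponential families by model selection. arXiv:2203.06656.

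Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer.

Grothendieck, A. (1966). Éléments de géométrie algébrique IV, troisième partie. *Publ. Math. IHÉS* 28.

Gunning, R. C. and Rossi, H. (1965). *Analytic Functions of Several Complex Variables*. Prentice-Hall.

Hausman, J., Hall, B. H. and Griliches, Z. (1984). Econometric models for count data with an application to the patents–R&D relationship. *Econometrica* 52.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Ljung, L. and Glad, T. (1994). On global identifiability for arbitrary model parametrizations. *Automatica* 30.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proceedings of ICML*.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

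Pohjanpalo, H. (1978). System identifiability based on the power series expansion of the solution. *Math. Biosci.* 41.

Sart, M. (2015). Model selection for Poisson processes with covariates. *ESAIM Probab. Stat.* 19. arXiv:1112.5634.

Serre, J.-P. (1956). Géométrie algébrique et géométrie analytique. *Ann. Inst. Fourier* 6.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.

Yara, A. and Terada, Y. (2026). Nonparametric intensity estimation for covariate-driven Poisson processes using deep learning. arXiv:2611.03552.
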